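# Sharp Moment Thresholds for the Predictive Model-free Bootstrap in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Model-free bootstrap pools estimated ranks from the whole sample, even when the regression function is wanted at one point. The consistency theorems of Wang and Politis [14] put no condition on the tails of the regressor. We show that one is needed, and we find the exact moment trade-off for the Predictive version of the method. Let the kernel be radial and log-concave. Let the regressor in $\mathbb R^d$ have $a$ moments, and let the response have $p$ moments, both overall and conditionally near the point of interest. Under continuity at that point and mild bandwidth conditions, the centered bootstrap central limit theorem holds for all such laws if and only if $p\ge 2+2d/a$. With undersmoothing, the published bound on the bootstrap bias holds for all smooth such laws if and only if $1/p+d/(a+d)\le 1/2$. When this inequality fails, coverage can tend to zero at every nominal level, even if the response is independent of the regressor. For the ordinary smoothed Model-free bootstrap and smooth laws with all response moments, the bias bound holds if $a>d$ and can fail if $a<d$.

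**Keywords and phrases:** Model-free Bootstrap, Predictive Residuals, Bootstrap Inconsistency, Unbounded Design, Moment Conditions.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. pairs in $\mathbb R^d\times\mathbb R$, with no model equation linking response and regressor. We want a confidence interval for $m(x)=E(Y\mid X=x)$ at a fixed point $x$, based on the Nadaraya-Watson estimator

$$\hat m=\sum_j w_j(x)Y_j,\qquad w_j(z)=\frac{K_j(z)}{\nu(z)},\quad K_j(z)=K\Big(\frac{X_j-z}{h}\Big),\quad \nu(z)=\sum_jK_j(z).$$

The effective sample size is $N=nh^d$. Two kinds of resampling were designed for this setting.

**(i) Local bootstrap.** Shi [11] draws the bootstrap response at each design point from the responses observed nearby.

**(ii) Model-free bootstrap.** Politis [9, 10] turns each response into an estimated conditional rank, resamples the pooled ranks, and maps them back through estimated conditional quantiles. The Model-free (MF) version uses in-sample ranks. The Predictive Model-free (PMF) version uses leave-one-out ranks.

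Wang and Politis [14] is the closest earlier work. For all these methods, and $d=1$, they state a bound on the bootstrap bias, consistency of the bootstrap variance, and a bootstrap central limit theorem [14, Theorems 5.2–5.4]. PMF does best in their non-additive simulation. Related theory covers time series [15] and prediction intervals [16], and Wu and Politis [17] give consistency of the individual ranks for compactly supported data. We know of no earlier necessary conditions for MF or PMF.

We determine how far the theorems of [14] extend for PMF. In one direction, the central limit theorem needs no differentiability at all. In the other, all three statements are false without a condition on the tails of $X$. For instance, with a Cauchy regressor and an independent response having six moments, the coverage of the PMF interval can tend to zero. The central limit theorem can fail even for a standard normal response.

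These failures differ from that of Athreya [1], because $\hat m$ is asymptotically normal in all our examples. Moment conditions on the design are familiar in the study of *global* risk [7]. Here they govern inference at a single point where data are plentiful. Leave-one-out residuals are also known to be overdispersed in high-dimensional linear models [5], but our dimension is fixed.

Section 2 lists the assumptions. Section 3 defines the methods and gives the lemmas behind the upper bounds, and Section 4 gives the construction behind the lower bounds. The theorems are in Section 5, their scope is discussed in Section 6, and all proofs are in the Appendix.

**Remark 1.1.** Here is a heuristic for the thresholds. Put $\beta=a/(a+d)$. About a fraction $N^{-\beta}$ of the design points have only one or two neighbors, and their leave-one-out ranks are often essentially 0 or 1. Resampling carries such a rank to a point near $x$. There it selects the most extreme of about $N$ responses, whose size is $N^{1/p}$. So the variance of a bootstrap response grows by $N^{2/p-\beta}$, to be compared with 1. Its mean moves by $N^{1/p-\beta}$, to be compared with $N^{-1/2}$.

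## 2. Assumptions and problem set up

Write $D_z(y)=P(Y\le y\mid X=z)$ and $\sigma^2(z)=\operatorname{Var}(Y\mid X=z)$.

**Assumption A for r.v. $X$:** $X$ has a density $f$ that is continuous and positive at $x$.

**Assumption B for r.v. $Y$:**

(i) Each $D_z$ is continuous, and $D_z(y)\to D_x(y)$ for every $y$ as $z\to x$.

(ii) $H:[0,\infty)\to[0,1]$ is a nonincreasing function with $P(|Y|>y)\le H(y)$, and $P(|Y|>y\mid X=z)\le H(y)$ for all $z$ near $x$.

**Assumption C for the kernels:**

(i) $K(u)=k(|u|)$, where $k\ge0$ is nonincreasing and log-concave, $k(0)=1$, and $0<\int K<\infty$.

(ii) $\Lambda$ is the distribution function of a symmetric log-concave density.

**Assumption D for the deterministic bandwidths $h>0$ and $h_0\ge0$:**

(i) $(h+h_0)\log n\to0$, and $N\ge n^{\epsilon}$ for some $\epsilon>0$ and all large $n$.

(ii) $h^2+h_0=O(N^{-1/2})$.

**Assumption E for smoothness:** $\log f$ is Lipschitz. The logarithm of the conditional density $f_{Y|X}(y\mid z)$ has a bounded derivative in $y$, and bounded first and second derivatives in $z$.

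Assumptions A, B, C and D(i) are in force throughout. D(ii) and E are used only where stated. For $a>0$ and $p\ge2$, let $\mathcal P(a,p)$ be the class of laws satisfying A and B with

$$E|X|^a<\infty,\qquad \int_0^\infty y^{p-1}H(y)\,dy<\infty .$$

Let $\mathcal S(a,p)$ be the subclass satisfying E. We always write $\beta=a/(a+d)$.

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large. Fix $r_0\in(0,1]$ with $k(r_0)>0$. Fix $\delta>0$ so that B(ii) and $c\le f(z)\le C$ hold for $|z-x|\le2\delta$.

**Remark 2.1.**

a. If $Y$ is independent of $X$, the condition on $H$ just says $E|Y|^p<\infty$.

b. Assumption C allows the Gaussian, Epanechnikov, biweight and uniform kernels. The normalization $k(0)=1$ does not affect the weights.

c. For $d=1$, D(ii) holds under the choices $h=o(n^{-1/5})$ and $h_0=h^2$ of [14].

## 3. Model-free Bootstrap

The two estimators of $D_z$ are

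$$\hat D_z(y)=\sum_jw_j(z)1\{Y_j\le y\},\qquad \tilde D_z(y)=\sum_jw_j(z)\Lambda\Big(\frac{y-Y_j}{h_0}\Big),$$

with $\tilde D_z=\hat D_z$ if $h_0=0$. The algorithm is as follows.

(a) Compute the ranks. MF uses $U_i=\tilde D_{X_i}(Y_i)$. PMF uses the same formula with the $i$th pair deleted from the estimator. If no other point has positive weight, PMF sets $U_i=1/2$.

(b) Let $F_z$ be either $\tilde D_z$ or $\hat D_z$; all results hold for both choices. Put $Q_z(u)=\inf\{y:F_z(y)\ge u\}$, extended to $u=0,1$ by one-sided limits.

(c) Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. Set $Y_l^+=Q_{X_l}(U_{I_l})$ and $\hat m^+=\sum_lw_l(x)Y_l^+$.

The conventions in (a) and (b) are never needed when both kernels are Gaussian and $h_0>0$. The superscript $+$ on $P$, $E$ and $\operatorname{Var}$ means conditioning on the data. If $m^+_\alpha$ is the $\alpha$-quantile of $\hat m^+$ under $P^+$, the equal-tailed interval of [14] is

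$$[\,2\hat m-m^+_{1-\alpha/2},\ \ 2\hat m-m^+_{\alpha/2}\,].\tag{3.1}$$

Put $\nu_i=\nu(X_i)\ge1$, $t_i=\min(U_i,1-U_i)$ and $V_i=D_{X_i}(Y_i)$. The true ranks $V_i$ are i.i.d. uniform and independent of the design. For $|z-x|\le\delta$, let $P_z$ and $E_z$ refer to the joint law of the data and the $I_l$, given $X_1=z$.

The four lemmas below hold for both MF and PMF. The first limits the number of extreme ranks in any sample.

**Lemma 3.1.** *Almost surely, for all $t\ge0$, $R>0$, and $r\ge r_0$ with $k(r)>0$,*

$$\frac{\#\{i:t_i\le t\}}n\le C\Big\{\frac t{k(r)}+\frac1n+\frac{R^d}{Nr^d}+\frac{\#\{i:|X_i|>R\}}n\Big\}.$$

It leads to a tail bound that is free of $n$. Let $X_{i'}$ be the nearest neighbor of $X_i$. Put $e_i=|Y_i-Y_{i'}|$ if $h_0>0$ and $t_i<n^{-2}$, and $e_i=0$ otherwise. For MF, $e_i=0$ always.

**Lemma 3.2.** *Fix $a>0$. Uniformly in $|z-x|\le\delta$ and $y,b>0$, we have $P_z(e_{I_1}>y)\le CH(y/2)$ and*

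$$P_z(|Y_1^+|>y+e_{I_1}+1)\le C\big\{(1+b^d)H(y)+E\min(1,|X/b|^{2a})\big\}.$$

The next two lemmas compare a bootstrap response with its ideal version.

**Lemma 3.3.** *If $z_n\to x$, then $Y_1^+-D_x^{-1}(V_{I_1})\to0$ in $P_{z_n}$-probability.*

**Lemma 3.4.** *Assume D(ii) and E. Let $|z-x|\le\delta$, $v\in\mathbb R^d$, $y\in\mathbb R$ and $\lambda=1+Nf(v)$. Given $X_1=z$ and $X_2=v$, the probability that $y$ lies strictly between $Q_z(U_2)$ and $D_z^{-1}(V_2)$ is at most*

$$C\big\{\sqrt{H(|y|)/\lambda}+1/\lambda\big\}.$$

## 4. Predictive Ranks in Sparse Regions

Choose $L=L_n$ with

$$c\le L\le C\log n,\qquad k(L)>0,\qquad k(2L)\le n^{-3}k(L).\tag{4.1}$$

If $k$ has bounded support, two thirds of its radius will do. Otherwise take $L=C\log n$, and use $k(2L)\le k(L)^2$ and $k(r)\le Ce^{-cr}$, both of which follow from log-concavity.

Let $J=\{l:|X_l-x|\le r_0h/2\}$. With probability tending to one, $\#J\ge cN$.

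**Lemma 4.1.** *Use PMF, and let $Y$ be independent of $X$. Let $B_n$ be balls of radius at least 1 on which $c\le NL^df\le C$, and put $\omega_n=P(X\in B_n)$. Let $M_n$ satisfy $NP(Y\ge M_n)\to\infty$. Then there is a constant $y_0$ such that, with probability tending to one, at least $cn\omega_n$ indices $i$ satisfy*

$$Y_i\le y_0\quad\text{and}\quad Q_{X_l}(U_i)\ge M_n\ \text{ for all }l\in J.\tag{4.2}$$

**Corollary 4.2.** *If in addition $M_n\le\sqrt N$ and $\omega_nM_n^2\to\infty$, then*

$$\sup_{u\in\mathbb R}P^+\big(\sqrt N|\hat m^+-u|\le t\big)\xrightarrow{P}0\quad\text{for every }t>0.\tag{4.3}$$

Both statements also hold along subsequences. Conclusion (4.3) says that no centering makes the bootstrap law tight.

Our main example is the following law $P_{a,p}$, with $p>2$. The variables $X$ and $Y$ are independent, and

$$f(z)\propto(1+|z|^2)^{-(a+d)/2},\qquad P(Y>y)=\{1+\log(1+e^y)\}^{-p}.$$

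Thus $X$ is a scaled Student vector. The right tail of $Y$ is of order $y^{-p}$, and $P(Y\le-y)\le pe^{-y}$. Note that $P_{a',p'}\in\mathcal S(a,p)$ whenever $a'>a$ and $p'>p$.

Let $B_n$ have radius $T=(NL^d)^{1/(a+d)}$ and center at distance $2T$ from the origin. Then Lemma 4.1 applies to $P_{a,p}$ with

$$\omega_n\asymp(NL^d)^{-\beta}=N^{-\beta+o(1)},\qquad M_n=N^{1/p}/\log N.\tag{4.4}$$

## 5. Main Results

Let $\tau^2=\sigma^2(x)\int K^2/\{f(x)(\int K)^2\}$. The conclusions of [14, Theorems 5.3 and 5.4] give

$$\sup_u\Big|P^+\big(\sqrt N(\hat m^+-E^+\hat m^+)\le u\big)-\Phi(u/\tau)\Big|\xrightarrow{P}0,\qquad N\operatorname{Var}^+\hat m^+\xrightarrow{P}\tau^2.\tag{5.1}$$

The conclusion of [14, Theorem 5.2] is

$$E^+\hat m^+-\hat m=O_p(h^2+N^{-1/2}).\tag{5.2}$$

Note that (4.3) contradicts each part of (5.1), the second by Chebyshev's inequality.

**Theorem 5.1.** *Assume C and D(i), and let $a>0$, $p\ge2$. PMF satisfies (5.1) for every law in $\mathcal P(a,p)$ if and only if*

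$$p\ge2+\frac{2d}a .$$

*If $2<p<2+2d/a$, then (4.3) holds under $P_{a,p}$.*

If nothing is known about the design, no tail condition short of boundedness is enough.

**Theorem 5.2.** *Assume C and D(i). Let $Y$ be independent of $X$, with a continuous distribution function and finite variance. PMF satisfies (5.1) for every design obeying Assumption A if and only if $Y$ is bounded. If $Y$ is unbounded, then (4.3) holds along a subsequence for some design that is a scale mixture of centered normal laws.*

The bias bound has a stricter threshold, and beyond it the interval can lose all its coverage.

**Theorem 5.3.** *Assume C and D(i)–(ii), and let $a>0$, $p\ge2$. PMF satisfies (5.2) for every law in $\mathcal S(a,p)$ if and only if*

$$\frac1p+\frac d{a+d}\le\frac12 .$$

*If $p>2$ and this inequality fails, then under $P_{a,p}$ the coverage probability of (3.1) tends to zero for every $\alpha\in(0,1)$. The same is true of the percentile interval $[m^+_{\alpha/2},m^+_{1-\alpha/2}]$.*

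In-sample ranks also require a condition on the design.

**Theorem 5.4.** *Assume C and D(i)–(ii), with $h_0>0$. If $a>d$, then MF satisfies (5.2) for every law in $\bigcap_p\mathcal S(a,p)$. If $a<d$, this class contains a law, with $Y$ independent of $X$, for which MF violates (5.2) and the coverage probability of (3.1) has lower limit zero for every $\alpha\in(0,1)$.*

**Remark 5.5.** Take $d=1$, Gaussian kernels, $h=n^{-1/4}$ and $h_0=h^2$. The laws $P_{1,7}$ and $P_{1/3,7}$ satisfy all the assumptions listed in [14, Section 2]. Under the first, PMF has limiting coverage zero. Under the second, it also violates (5.1).

The difficulty lies in the proof of [14, Theorem 4.10]. That proof sets aside ranks near 0 and 1 because they are improbable, although they can dominate the bootstrap moments. It also appeals to a finite variance of $X$, which is not among the assumptions. For $a=2$ and $d=1$, our two thresholds are $p=3$ and $p=6$.

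## 6. Choice of Parameters and Scope

Within Assumptions C and D, the thresholds do not depend on the kernels, the bandwidths, or the choice between $\hat D^{-1}$ and $\tilde D^{-1}$. Tuning these cannot remove the failures of Theorems 5.1 and 5.3. The designs constructed for Theorems 5.2 and 5.4 may depend on the tuning. The Local bootstrap does not pool ranks, so our constructions do not apply to it.

The positive results concern (5.1) and (5.2), and we do not claim that these give nominal coverage. With a single bandwidth, a bootstrap bias of order $N^{-1/2}$ generally remains. For residual and wild bootstraps this is handled by oversmoothing [6] or prepivoting [3]. The bias in our counterexamples is of larger order.

We do not treat data-driven bandwidths, the alternative statistic in [14, (4.9)], or the boundary case $a=d$ of Theorem 5.4.

## 7. Appendix: Proofs

We first collect some elementary facts. By log-concavity, $k(r/2)\ge\sqrt{k(r)}$ and $\Lambda(-s-s')\le2\Lambda(-s)\Lambda(-s')$ for $s,s'\ge0$, and $\Lambda$ has exponential tails. Hence, for fixed $\eta>0$ and $h_0>0$,

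$$\Lambda(-s-\eta/h_0)\le n^{-3}\Lambda(-s),\qquad s\ge0.\tag{7.1}$$

Treating $s\le\delta$ and $s>\delta$ separately gives, for $|z-x|\le\delta$,

$$P(|X-z|\le s,\ |Y|>y)\le Cs^dH(y),\qquad s>0.\tag{7.2}$$

Since $w_i(X_i)=1/\nu_i$, both methods satisfy

$$|U_i-\tilde D_{X_i}(Y_i)|\le1/\nu_i.\tag{7.3}$$

A binomial variable $B$ satisfies

$$E(1+B)^{-2}\le C(1+EB)^{-2}.\tag{7.4}$$

By Chebyshev's inequality, $\nu(x)/N\to f(x)\int K$ and $N\sum_lw_l(x)^2\to\int K^2/\{f(x)(\int K)^2\}$ in probability.

For nonnegative variables $\zeta_l$ attached symmetrically to the indices,

$$E\Big[\frac1N\sum_{l:|X_l-x|\le\delta}K_l(x)\zeta_l\Big]=\int_{|hu|\le\delta}K(u)f(x+hu)\,E_{x+hu}\zeta_1\,du.\tag{7.5}$$

The remaining indices have $K_l(x)\le k(\delta/h)$, which is smaller than every power of $1/n$. In the proofs of the theorems, all variables multiplying these weights have expectations bounded by a power of $n$; for $Y_l^+$ this follows from (7.7) below. We therefore drop those indices from sums weighted by $w_l(x)$.

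**Proof of Lemma 3.1.**

We adapt the covering argument of [4, 12] to ranks. Almost surely there are no ties. For both methods,

$$1-U_i\ge\frac1{2\nu_i}\sum_jK_j(X_i)1\{Y_j>Y_i\}.$$

Partition $\mathbb R^d$ into a grid of cubes of diameter $rh$. Suppose a cube $\Gamma$ contains $n_\Gamma\ge1$ points with $1-U_i\le t$. Applying the display to the one with the smallest response gives

$$k(r)(n_\Gamma-1)\le2t\nu_i\le2t\sum_j\sup_{z\in\Gamma}K_j(z).$$

Since $k$ decays exponentially and $r\ge r_0$, we have $\sum_\Gamma\sup_{z\in\Gamma}K_j(z)\le C$. So $\sum_\Gamma n_\Gamma$ is at most $Cnt/k(r)$ plus the number of occupied cubes. That number is at most $C\{1+R^d/(rh)^d\}+\#\{i:|X_i|>R\}$. Ranks with $U_i\le t$ are counted in the same way, using the largest response. ∎

**Proof of Lemma 3.2.**

A point is the nearest neighbor of at most $C$ others. So $\#\{i:e_i>y\}\le C\#\{j:|Y_j|>y/2\}$, which gives the first bound.

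*Step 1: removing the smoothing.* For real $y$, put $S^+=\sum_jw_j(X_l)1\{Y_j>y\}$ and $y'=y+e_i+1$. We claim that

$$Q_{X_l}(U_i)>y'\quad\Longrightarrow\quad S^+>0\ \text{ and }\ t_i\le2S^+.\tag{7.6}$$

The premise implies that $1-F_{X_l}(y')$ is positive and at least $t_i$. This settles the unsmoothed case. In the smoothed case,

$$1-F_{X_l}(y')\le S^++\Lambda(-(e_i+1)/h_0),$$

so it suffices to show that the last term is at most $t_i/2$. If $t_i\ge n^{-2}$, this follows from (7.1). Otherwise the method is PMF and $i'$ has leave-one-out weight at least $1/n$. Then $t_i\ge n^{-1}\Lambda(-e_i/h_0)$, and (7.1) applies again.

The mirror image of (7.6) holds for the lower tail. In particular,

$$\min_jY_j-e_i-1\le Q_{X_l}(U_i)\le\max_jY_j+e_i+1.\tag{7.7}$$

*Step 2: choosing the scales.* Let $y>0$. By (7.7) we may assume $H=H(y)>0$. Put

$$S=\sum_jw_j(z)1\{|Y_j|>y\},\qquad \rho=\min\{|X_j-z|/h:\ |Y_j|>y\},$$

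$$r=\max(r_0,\rho/2),\qquad W=\min(1,Nr^dH),\qquad R=bW^{1/(2a)},$$

where $\min\emptyset=\infty$. By Step 1, the event in the lemma forces $S>0$ and $t_{I_1}\le2S$. On $\{S>0\}$ we have $k(r)\ge k(r_0)\sqrt{k(\rho)}>0$. So Lemma 3.1 applies there with these $r,R$ and $t=2S$.

We also have

$$P_z(W\le w)\le Cw,\qquad w>0.\tag{7.8}$$

Indeed, for $w<1$ the event requires $s=(w/(NH))^{1/d}\ge r_0$ and $\rho\le2s$. By (7.2), its probability is then at most $H+CNs^dH\le Cw$.

*Step 3: the four terms of Lemma 3.1.* We bound their expectations on $\{S>0\}$.

Every $j$ counted in $S$ has $K_j(z)\le k(\rho)$. Hence

$$\frac S{k(r)}\le\frac C{\nu_1}\sum_j\sqrt{K_j(z)}\,1\{|Y_j|>y\}.$$

The term $j=1$ has mean at most $CH$. For $j\ne1$, delete $j$ from $\nu_1$. What remains is independent of $(X_j,Y_j)$ and is at least $1+k(r_0)B$, with $B$ binomial and $EB\ge cN$. Summing (7.2) over shells gives $E[\sqrt{K_j(z)}1\{|Y_j|>y\}]\le Ch^dH$. By (7.4), the first term contributes at most $CH$.

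The second term contributes $Cn^{-1}P_z(S>0)\le CH$.

For the third, $R^d/(Nr^d)\le b^dH\,W^{d/(2a)-1}$. Its mean is at most $Cb^dH$ by (7.8).

For the fourth, let $W_i\ge W$ be $W$ computed without observation $i$. It equals $W$ for all but at most one $i$, and it is independent of $X_i$ for $i\ne1$. By (7.8), the contribution is at most a constant times

$$\frac2nP_z(S>0)+P_z\big(W_2<|X_2/b|^{2a}\big)\le 2H+CE\min(1,|X/b|^{2a}).\qquad∎$$

**Proof of Lemma 3.3.**

For $g\in L^1$ and an integrable, radially nonincreasing $K$, we have $h^{-d}\int K((u-v)/h)g(u)\,du\to g(v)\int K$ for almost every $v$ [13, Chapter III, Theorem 2]. Apply this to $f$ and to $u\mapsto f(u)D_u(y)$ for rational $y$. Condition on $X_2=v$, where $f(v)>0$ and all these limits hold at $v$.

The numerator and denominator of $\hat D_v(y)$, divided by $N$, have variance $O(1/N)$. The indices 1 and 2 contribute at most $2/N$ to each. Hence $\nu_2\to\infty$ and $\hat D_v(y)\to D_v(y)$ in probability. Since $D_v$ is continuous, the convergence is uniform in $y$. It passes to $\tilde D_v$, which is $\hat D_v$ convolved with a law shrinking to zero. By (7.3), dominated convergence and symmetry, $U_{I_1}-V_{I_1}\to0$ in probability.

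The same mean and variance calculation, now using A and B(i), gives $\sup_y|F_{z_n}(y)-D_x(y)|\to0$ in probability. If both errors are below $\eta$ and $2\eta<V_{I_1}<1-2\eta$, then

$$D_x^{-1}(V_{I_1}-2\eta)\le Y_1^+\le D_x^{-1}(V_{I_1}+2\eta).$$

The claim follows because $D_x^{-1}$ is continuous almost everywhere. ∎

**Proof of Lemma 3.4.**

Put $q_z(y)=\min\{D_z(y),1-D_z(y)\}$. By E, $f_{Y|X}(y+t\mid z)\ge e^{-C|t|}f_{Y|X}(y\mid z)$. Also, the first two $z$-derivatives of $f_{Y|X}$ are bounded by $Cf_{Y|X}$. Integrating over either tail shows that $\partial_yD_z(y)$ and the first two $z$-derivatives of $D_z(y)$ are bounded by $Cq_z(y)$. In particular, $\log q_z(y)$ is Lipschitz in $(y,z)$.

Define

$$\theta_i=h_0+\frac1{\nu_i}\Big\{\Big|{\sum_j}'K_j(X_i)(X_j-X_i)\Big|+{\sum_j}'K_j(X_i)|X_j-X_i|^2\Big\},$$

where the sums run over $|X_j-X_i|\le2Lh$. Then $\theta_i\le h_0+CLh\to0$, and the omitted indices have total weight at most $n^{-2}$. Since $\Lambda$ has exponential tails, smoothing changes $D_z(y)$ by at most $Ch_0q_z(y)$. Taylor's formula therefore gives, for all $y$,

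$$\big|E\{\tilde D_{X_i}(y)\mid\text{design}\}-D_{X_i}(y)\big|\le C\theta_iq_{X_i}(y)+Cn^{-2}.\tag{7.9}$$

The same bound holds for $\hat D$.

Condition on the design and on $Y_2$. Write

$$s=\frac1{\nu_1}+\frac1{\nu_2},\quad \theta=\theta_1+\theta_2,\quad u=D_z(y),\quad q=q_z(y),\quad \Delta=|V_2-u|.$$

Then $q_v(Y_2)\le q+\Delta$. The variable $G=\tilde D_v(Y_2)-F_z(y)$ is a sum of independent terms bounded by $s$. By (7.9), its mean is $V_2-u+O(\theta(q+\Delta)+s)$. Its variance is at most $Cs(q+\Delta+s)$, because a $[0,1]$-valued variable with mean $\mu$ has variance at most $\min(\mu,1-\mu)$.

By (7.3), the event in the lemma forces either $V_2<u$ and $G\ge-s$, or $V_2>u$ and $G\le s$. If $\Delta\ge C'(\theta q+s)$ with $C'$ large, either case puts $G$ at least $\Delta/2$ from its mean. Bernstein's inequality bounds the probability of this by $2\exp\{-c\Delta^2/(s(q+\Delta))\}$. Integrating over the uniform variable $V_2$, the probability given the design is at most

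$$C(\theta q+s+\sqrt{qs}).\tag{7.10}$$

It remains to average over $X_3,\dots,X_n$. A density with Lipschitz logarithm is bounded, so $\lambda\le CN$. Moreover, $|f(v+ht)-f(v)|\le Ch|t|f(v)$ for $|t|\le2L$. By (7.4), $E\nu_2^{-2}\le C\lambda^{-2}$. By the symmetry of $K$, each sum in $\theta_2$ has $L^2$ norm at most $C(\lambda h^2+\sqrt\lambda\,h)$; this includes the contribution $O(h)$ of the fixed point $X_1$. Cauchy–Schwarz and D(ii) give $E\theta_2\le C\lambda^{-1/2}$.

The same bounds hold for index 1, because $1+Nf(z)\ge c\lambda$. Insert them in (7.10) and use $q\le H(|y|)\le1$. ∎

**Proof of Lemma 4.1.**

Choose $y_2<y_1<y_0$ with $P(Y\le y_2)>0$ and $P(y_1\le Y\le y_0)>0$. Call $i$ *exposed* if both of the following hold:

- $X_i$ lies in the ball concentric with $B_n$ of half its radius, and $y_1\le Y_i\le y_0$.
- Exactly one other design point $X_j$ lies within $2Lh$ of $X_i$, and it satisfies $|X_j-X_i|\le Lh$ and $Y_j\le y_2$.

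The balls of radii $Lh$ and $2Lh$ around such an $X_i$ lie in $B_n$, so both have probability of order $1/n$. The expected number of exposed indices is therefore at least $cn\omega_n$. Also, $n\omega_n\ge c(Lh)^{-d}\to\infty$.

A set of diameter $2Lh$ contains at most two exposed points, so a ball of radius $2Lh$ contains at most $C$. Replacing one observation thus changes the count by at most $C$. It does not change the count unless the old or new design point lies in $B_n$. By the Efron–Stein inequality, the variance of the count is at most $Cn\omega_n$. So at least $cn\omega_n$ indices are exposed with probability tending to one.

For an exposed $i$, (4.1) and (7.1) give

$$1-U_i\le n^{-3}+n\,k(2L)/k(L)\le2n^{-2}.$$

With probability tending to one, some $j\in J$ has $Y_j\ge M_n$. For every $l\in J$, this $j$ has $w_j(X_l)\ge k(r_0)/n$. Hence $1-F_{X_l}(y)\ge k(r_0)/(2n)>2n^{-2}$ for all $y<M_n$. So every exposed $i$ satisfies (4.2). ∎

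**Proof of Corollary 4.2.**

Let $\mathcal C(\xi,\ell)=\sup_uP(u\le\xi\le u+\ell)$. The Kolmogorov–Rogozin inequality [8, Chapter 2] states that, for independent $\xi_l$ and $0<\ell\le\ell'$,

$$\mathcal C\Big(\sum_l\xi_l,\ell'\Big)\le C\,\frac{\ell'}{\ell}\Big\{\sum_l\big(1-\mathcal C(\xi_l,\ell)\big)\Big\}^{-1/2}.$$

The hypotheses imply $M_n\to\infty$. By Lemma 3.3, $\sup_{|z-x|\le h}P_z(Y_1^+>M_n/2)\to0$. So the expected number of $l\in J$ with $P^+(Y_l^+>M_n/2)>1/2$ is $o(N)$. Together with Lemma 4.1, this shows that with probability tending to one at least $cN$ indices $l\in J$ satisfy

$$P^+(Y_l^+\le M_n/2)\ge1/2\quad\text{and}\quad P^+(Y_l^+\ge M_n)\ge c\omega_n.$$

Apply the inequality under $P^+$ with $\xi_l=K_l(x)Y_l^+$, $\ell=k(r_0)M_n/3$ and $\ell'=t'\sqrt N$, where $t'\ge1$. For the indices just found, $1-\mathcal C(\xi_l,\ell)\ge c\omega_n$. The resulting bound is $Ct'/(M_n\sqrt{\omega_n})$, which tends to zero. Since $\sum_l\xi_l=\nu(x)\hat m^+$ and $\nu(x)=O_p(N)$, (4.3) follows. ∎

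**Proof of Theorem 5.1.**

*Sufficiency.* Take $b=y^{2/a}$ in Lemma 3.2. This gives $P_z(|Y_1^+|>2y+1)\le\Pi(y)$, where

$$\Pi(y)=C\big\{H(y/2)+y^{2d/a}H(y)+E\min(1,|X|^{2a}y^{-4})\big\}.$$

We have $\int_0^\infty y\min(1,|X|^{2a}y^{-4})\,dy=|X|^a$. Since $p\ge2+2d/a$, it follows that $\int_0^\infty y\,\Pi(y)\,dy<\infty$. Thus $(Y_1^+)^2$ is uniformly integrable over $n$ and $|z-x|\le\delta$.

We now use an $L^2$ coupling in the manner of [2]. Put $\xi_l=D_x^{-1}(V_{I_l})$. The function $E_z(Y_1^+-\xi_1)^2$ is uniformly bounded. By Lemma 3.3 and uniform integrability, it tends to zero at $z=x+hu$ for each $u$. By (7.5) and dominated convergence,

$$N\operatorname{Var}^+\Big(\sum_lw_l(x)(Y_l^+-\xi_l)\Big)\le\frac N{\nu(x)}\sum_lw_l(x)E^+(Y_l^+-\xi_l)^2\xrightarrow{P}0.$$

Under $P^+$, the $\xi_l$ are i.i.d. draws from the empirical law of $n$ independent variables with law $D_x$. Their variance and truncated second moments converge by the law of large numbers. Also, $\max_l\sqrt Nw_l(x)\to0$ in probability. Lindeberg's theorem gives (5.1) for $\sum_lw_l(x)\xi_l$, and the last display transfers it to $\hat m^+$.

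*Necessity.* If $2<p<2+2d/a$, then $2/p>\beta$. By (4.4), $\omega_nM_n^2\to\infty$ under $P_{a,p}$, so Corollary 4.2 gives (4.3). For a counterexample inside $\mathcal P(a,p)$ when $2\le p<2+2d/a$, use $P_{a',p'}$ with $a'>a$ and $p<p'<2+2d/a'$. ∎

**Proof of Theorem 5.2.**

If $Y$ is bounded, so is $Y_1^+$, by (7.7). The sufficiency proof above then applies without any moment of $X$.

Suppose $Y$ is unbounded above; the other case is its mirror image. Choose $M_n\to\infty$ with $M_n\le\sqrt N$ and $NP(Y\ge M_n)\to\infty$. For a sequence $n_j$, let $T_j$ be the value of $(2^{-j}NL^d)^{1/d}$ at $n=n_j$. Take $n_j$ increasing so fast that, with $T_0=1$,

$$2^{-j}M_{n_j}^2\ge j,\qquad T_j\ge T_{j-1},\qquad \exp\{-T_j^2/(2T_{j-1}^2)\}\le2^{-j}T_j^{-d}.$$

With $\varphi$ the standard normal density, put $f(z)=\sum_{j\ge1}2^{-j}T_j^{-d}\varphi(z/T_j)$.

Let $B_{n_j}$ have radius $T_j$ and center at distance $2T_j$ from the origin. On this ball, the $j$th term of $f$ has exact order $2^{-j}T_j^{-d}=1/(NL^d)$. The sums of the earlier terms and of the later terms are each at most a constant times that. Hence $\omega_{n_j}\asymp2^{-j}$, and Corollary 4.2 applies along $n_j$. ∎

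**Proof of Theorem 5.3.**

*Common estimates.* Here we assume E, $p>2$, $P(|X|>R)\le CR^{-a}$ and $H(y)\le Cy^{-p}$. This covers both $\mathcal S(a,p)$ and $P_{a,p}$.

Put $Y_l^\circ=D_{X_l}^{-1}(V_{I_l})$ and $m^\circ=\sum_lw_l(x)Y_l^\circ$. Given the design, $m^\circ$ and $\hat m$ both have mean $\sum_lw_l(x)m(X_l)$. The $Y_l^\circ$ with $|X_l-x|\le\delta$ have bounded variances. Their covariances are $O(1/n)$, because $P(I_l=I_{l'})=1/n$ for $l\ne l'$. Hence

$$E^+|m^\circ-\hat m|=O_p(N^{-1/2}).\tag{7.11}$$

Let $\lambda=1+Nf(X)$. For every $R$ we have $P(\lambda\le t)\le CtR^d/N+CR^{-a}$. Optimizing over $R$ gives $P(\lambda\le t)\le C(t/N)^\beta$. Therefore $E\lambda^{-1}\le CN^{-\beta}$ and $E\lambda^{-1/2}\le C\varepsilon_n$, where $\varepsilon_n=N^{-1/2}+N^{-\beta}\log N$. Since $P(I_1=1)=1/n$, Lemma 3.4 yields

$$P_z(y\text{ lies strictly between }Y_1^+\text{ and }Y_1^\circ)\le C\big\{\varepsilon_n\sqrt{H(|y|)}+N^{-\beta}\big\}.\tag{7.12}$$

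The function $\sqrt H$ is integrable because $p>2$.

Lemma 3.1 with $t=n^{-2}$, $r=r_0$ and $R=N^{1/(a+d)}$ gives $P_z(e_{I_1}>0)\le CN^{-\beta}$. With Lemma 3.2, this shows that

$$E_ze_{I_1}\le C\int_0^\infty\min(N^{-\beta},y^{-p})\,dy\le CN^{\beta/p-\beta}.\tag{7.13}$$

*Sufficiency.* The condition reads $1/p\le\beta-1/2$. It implies $p>2$ and $p\beta>1$. Put $M=N^{1/p}$. For $y\ge1$, Lemma 3.2 with $b=y^{p/(a+d)}$ gives

$$P_z(|Y_1^+|>y+e_{I_1}+1)\le Cy^{-p\beta}.$$

Integrating over $y>M$ and using (7.13), we get $E_z(|Y_1^+|-M-1)_+\le CN^{1/p-\beta}$. Also, $E_z(|Y_1^\circ|-M)_+\le CN^{1/p-1}$. Adding the integral of (7.12) over $|y|\le M+1$ gives

$$E_z|Y_1^+-Y_1^\circ|\le C(\varepsilon_n+N^{1/p-\beta})\le CN^{-1/2}.$$

Now (7.5) and (7.11) give (5.2). This argument applies to MF as well.

*Necessity and coverage.* Work under $P_{a,p}$ with $1/p>\beta-1/2$. Then $Y_l^\circ=Y_{I_l}$.

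We first show that bootstrap responses cannot fall far below their ideal versions on average. Split

$$E_z(Y_1^\circ-Y_1^+)_+=\int P_z(Y_1^+<y<Y_1^\circ)\,dy$$

into three ranges.

- For $y\ge0$, the integrand is bounded both by (7.12) and by $H(y)$. This range contributes at most $C(\varepsilon_n+N^{\beta/p-\beta})$.
- For $-1-2\log n\le y<0$, (7.12) gives at most $C(\varepsilon_n+N^{-\beta}\log n)$.
- By (7.7), the rest contributes at most $E_ze_{I_1}+nE(-2\log n-Y)_+\le CN^{\beta/p-\beta}$.

By (7.5),

$$E^+\sum_lw_l(x)(Y_l^\circ-Y_l^+)_+=O_p(N^{-1/2}+N^{\beta/p-\beta}).\tag{7.14}$$

By (4.4), $\omega_nM_n=N^{1/p-\beta+o(1)}$. This is of larger order than both terms in (7.14), since $1/p-\beta>-1/2$ and $\beta<1$.

Let $\Sigma=\sum_{l\in J}w_l(x)1\{I_l\text{ satisfies (4.2)}\}$. Then

$$\hat m^+-m^\circ\ge(M_n-y_0)\Sigma-\sum_lw_l(x)(Y_l^\circ-Y_l^+)_+.$$

Lemma 4.1 gives $E^+\Sigma\ge c\omega_n$ with probability tending to one. Also, $\operatorname{Var}^+\Sigma\le E^+\Sigma/\nu(x)$ and $N\omega_n\to\infty$, so $\Sigma/E^+\Sigma\to1$ in probability. Combining these facts with (7.11) and (7.14),

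$$P(E^+\hat m^+-\hat m\ge c\omega_nM_n)\to1,\qquad P^+(\hat m^+-\hat m\ge c\omega_nM_n)\xrightarrow{P}1.$$

The first statement contradicts (5.2). By independence, $\hat m-m(x)=O_p(N^{-1/2})$. The second statement therefore shows that, with probability tending to one, (3.1) lies wholly to the left of $m(x)$ and the percentile interval lies wholly to the right.

Finally, increasing $a$ and $p$ slightly preserves the strict inequality. This gives a counterexample inside $\mathcal S(a,p)$, also when $p=2$. ∎

**Proof of Theorem 5.4.**

If $a>d$, choose $p$ with $1/p\le\beta-1/2$ and use the preceding sufficiency argument.

Let $a<d$. Take $Y$ independent of $X$, with distribution function $(1+e^{-y})^{-2}$. It has exponential tails and a Lipschitz log-density. Its mean is $1$ and its median is $\mu=\log(1+\sqrt2)\ne1$.

Let $g(z)\propto\exp(-\sqrt{1+|z|^2})$ be a density, and put $g_T=T^{-d}g(\cdot/T)$. Every mixture of the $g_T$ with $T\ge1$ has a 1-Lipschitz logarithm. Since $\beta<1/2$, we can choose

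$$\beta<\gamma<1/2,\qquad (1-\gamma)/d<\kappa<\gamma/a.$$

Put $\pi_n=N^{-\gamma}$ and $T_n=N^\kappa$.

*Step 1: a design depending on $n$.* Fix a finite mixture $f_0$ of the $g_T$, $T\ge1$. Sample the design from $f_n=(1-\pi_n)f_0+\pi_ng_{T_n}$, and call an observation *remote* if it comes from $g_{T_n}$. The constants in Lemma 3.4 are uniform along this sequence. By (7.7), $|Y_1^+|\le\max_j|Y_j|+1$.

Integrate the bound of Lemma 3.4 over $|y|\le C\log n$, using $\int\sqrt{f_0}<\infty$. Outside this range, use the exponential tails of $Y$. The result is

$$E_z\big[|Y_1^+-Y_{I_1}|;\ I_1\text{ not remote}\big]\le CN^{-1/2}\log n=o(\pi_n).$$

A remote point has another remote point within $2Lh$ with probability at most $C\pi_nNL^dT_n^{-d}$. All other points lie within $C\log n$ of the origin, except with probability $O(1/n)$. A remote point falls within $2Lh$ of that ball with probability at most $C(\log n/T_n)^d$. So, except with probability $O(n^{-c})$, a remote point has no neighbor within $2Lh$. Its MF rank is then within $n^{-2}$ of $1/2$.

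Fix $\eta>0$. By Chebyshev's inequality applied to $F_z(\mu\pm\eta)$, the map $Q_z$ sends all such ranks into $[\mu-\eta,\mu+\eta]$, except with probability $O(1/N)$. On the exceptional events, use Cauchy–Schwarz and $E\max_jY_j^2\le C\log^2n$. We obtain, uniformly in $z$,

$$E_z\big[|Y_1^+-\mu|;\ I_1\text{ remote}\big]=o(\pi_n).$$

Put $Z_i=\mu$ for remote $i$ and $Z_i=Y_i$ otherwise. By (7.5), $E^+|\hat m^+-\sum_lw_l(x)Z_{I_l}|=o_p(\pi_n)$. The $Z_i$ are i.i.d., with mean $1+\pi_n(\mu-1)$ and bounded variance. Since $N^{-1/2}=o(\pi_n)$,

$$E^+\Big|\frac{\hat m^+-\hat m}{\pi_n}-(\mu-1)\Big|+\frac{|\hat m-1|}{\pi_n}\xrightarrow{P}0.\tag{7.15}$$

*Step 2: a fixed design.* Start with $f^{(0)}=g$ and $n_0=1$. Given $f^{(j-1)}$, apply Step 1 with $f_0=f^{(j-1)}$ and set $f^{(j)}=f_{n_j}$. Choose $n_j>n_{j-1}$ so large that the left side of (7.15) is below $2^{-j}$ with probability at least $1-2^{-j}$, and that

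$$\pi_{n_j}T_{n_j}^a\le2^{-j},\qquad n_{j-1}\pi_{n_j}\le2^{-j}.$$

The $f^{(j)}$ converge to a mixture $f$ of the $g_T$. The first inequality gives $E|X|^a<\infty$. By the second, samples of size $n_j$ from $f$ and from $f^{(j)}$ are within $2^{-j}$ in total variation. So (7.15) holds under $f$ along $n_j$.

Because $\mu\ne1=m(x)$ and $\sqrt N\pi_n\to\infty$, (5.2) fails, and the coverage of (3.1) tends to zero along $n_j$. ∎
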